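# Limits of the Global Analytic Solution for Variational Bayesian Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

For a fully observed matrix with spherical noise and priors, the global solution of *variational Bayesian* (VB) matrix factorization is given by one singular value decomposition (SVD) and a quartic equation. Whether an analytic solution exists under milder assumptions was left open. We give a negative answer for formulas built from radicals, exponentials, logarithms, and *any finite number of SVDs of any size*. We consider matrices with at least two rows and two columns, known noise variances, and a column-wise independent posterior. If *one* entry is missing, or if the noise variance differs between rows, there is an open set of data on which every such formula fails almost everywhere. This holds for every number of components, for all hyperparameters, and for *empirical* VB. For VB with sufficiently small prior variances, we prove the same for every connected observation pattern and all entrywise noise variances, except the case already solved.

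## 1 Introduction

*Matrix factorization* (MF) estimates a low-rank matrix from noisy and often incomplete observations. Its *variational Bayesian* (VB) treatment [9, 16] leads to a non-convex problem, which is usually attacked by local search.

Nakajima, Sugiyama, and Tomioka [13] found that the global VB solution is a reweighted SVD whose weights solve a quartic equation. They also solved *empirical* VB (EVB), in which the prior variances are learned. They assumed a column-wise independent posterior, spherical noise, spherical priors, and no missing entry, and posed the problem of finding an analytic solution under milder assumptions. Column-wise independence was subsequently shown to be harmless in their setting [11, 12]. Their formula now serves as a building block in methods for more general data [10].

Negative results are known for the related problem of weighted low-rank approximation. That problem is NP-hard [3], and its complex critical points have been counted for generic weights [15]. Neither fact excludes a formula for a given size and observation pattern. Indeed, the SVD itself solves equations of arbitrarily high degree that are not solvable by radicals.

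In this paper, we show that the remaining assumptions of [13] cannot simply be removed. The matrix has at least two rows and two columns, and the noise variances are known.

- Among all connected observation patterns and entrywise noise variances, the setting of [13] is the *only* one with an analytic VB solution for all hyperparameters. Every other setting fails when the prior variances are small (Theorem 4).
- With one missing entry, or with row-dependent noise, there is no analytic solution for *any* hyperparameters, and none for EVB (Theorem 6).

These results also apply to non-spherical priors (Corollary 7). To our knowledge, they are the first impossibility results for analytic solutions of VBMF.

Galois theory was applied to optimization problems by Bajaj [1]. The closest earlier work in method is that of Hartley, Nistér, and Stewénius [6, 14], who excluded algorithms based on radicals and SVDs for two problems in computer vision. We take the idea of admitting SVDs from them. The link between monodromy and Galois groups [5, 7] and the local reduction at a bifurcation [4] are classical. What we add is a way to exhibit a symmetric group by hand, for all sizes and for non-generic weights, together with a proof that it acts on the *global* minimizer.

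## 2 Bayesian Matrix Factorization with General Weights

In this section, we set up the problem and define what counts as an analytic solution.

### 2.1 Formulation

Let $L,M\ge2$. We observe $V_{ij}=U_{ij}+\mathcal E_{ij}$, where $U\in\mathbb R^{L\times M}$ and the noise entries are independent centered Gaussians with known precisions $w_{ij}\ge0$. A missing entry has $w_{ij}=0$. We call $W=(w_{ij})$ *connected* if the bipartite graph of its positive entries is connected. The setting of [13] is that of a constant $W$.

The columns of the two factors have spherical Gaussian priors with variances $c_{a_h}^2$ and $c_{b_h}^2$. After rescaling the columns to have standard normal priors, the model is

$$U=\sum_{h=1}^H c_h\boldsymbol b_h\boldsymbol a_h^\top,\qquad c_h=c_{a_h}c_{b_h}.$$

### 2.2 VB and Empirical VB

As in [13], the trial posterior makes all $2H$ columns independent. Each optimal factor is then Gaussian with a diagonal covariance. From now on, $a_{jh},b_{ih}$ denote the posterior means, $s_{jh},t_{ih}$ the posterior variances, and $U$ the posterior mean. Put $\alpha_{jh}=a_{jh}^2+s_{jh}$ and $\beta_{ih}=b_{ih}^2+t_{ih}$. Up to a constant, twice the free energy is

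$$F=\sum_{i,j}w_{ij}\Big[(V_{ij}-U_{ij})^2+\sum_hc_h^2(\alpha_{jh}\beta_{ih}-a_{jh}^2b_{ih}^2)\Big]+\sum_{j,h}(\alpha_{jh}-\log s_{jh})+\sum_{i,h}(\beta_{ih}-\log t_{ih}).\tag{1}$$

VB minimizes $F$ for given $c_1\ge\dots\ge c_H>0$. EVB also minimizes over $c_h\ge0$, where $c_h=0$ represents a pruned component. In both cases $F$ is coercive, locally uniformly in $V$. We call the value $\widehat U$ of $U$ at a global minimizer a *global solution*.

For $H=1$, drop the index $h$ and write $\omega=c^2$. The stationary conditions are

$$p_ja_j=c\sum_iw_{ij}V_{ij}b_i,\qquad q_ib_i=c\sum_jw_{ij}V_{ij}a_j,\qquad p_js_j=q_it_i=1,\tag{2}$$

where $p_j=1+\omega\sum_iw_{ij}\beta_i$ and $q_i=1+\omega\sum_jw_{ij}\alpha_j$. Given (2) and $c\ne0$, the additional EVB condition $\partial F/\partial c=0$ is equivalent to

$$\textstyle\sum_j\alpha_j=M.\tag{3}$$

### 2.3 Analytic-form Expressions

Consider a ball in the space of observed entries, and a chain $\mathbb R(V)=K_0\subset\dots\subset K_N$ of fields of real meromorphic functions on it. Suppose that each $K_{k+1}$ is obtained from $K_k$ by adjoining one of the following:

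- **(F1)** an algebraic element whose minimal polynomial has a solvable Galois group;
- **(F2)** all eigenvalues of a symmetric matrix, of any size, with entries in $K_k$;
- **(F3)** a function $y$ such that all partial derivatives $\partial y$, or all ratios $\partial y/y$, lie in $K_k$.

We call an element of $K_N$ a *formula*. Step (F1) covers radicals and quartic equations. Step (F2), with linear algebra and square roots, covers SVDs. Step (F3) covers $\exp$, $\log$, and antiderivatives. The real constants in a formula may depend arbitrarily on $W$ and the hyperparameters.

We say that a problem has **no analytic solution** if there is a nonempty open set of data in which every matrix of formulas agrees with a global solution only on a Lebesgue null set.

This also excludes programs with comparisons and loops. Outside a null set, the terminating runs of such a program are described by countably many formulas. Hence the program cannot return an exact global solution on more than a null subset of the open set.

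## 3 A Criterion for Nonexistence of an Analytic Solution

In this section, we reduce the question to a study of stationary points for diagonal data.

We consider *complex* solutions of (2), with (3) added for EVB. We identify solutions that differ by changing the signs of two of $c,\boldsymbol a,\boldsymbol b$. A solution is *nonsingular* if the Hessian of $F$ is invertible there. It then continues as an algebraic function of $V$.

An *obstruction* at real data $V^0$ is a set $\mathcal S$ of at least five nonsingular solutions with these properties:

- **(O1)** Complex conjugation preserves $\mathcal S$ and moves at least one member.
- **(O2)** The entry $U_{12}$ is not the same for all members.
- **(O3)** Every permutation of $\mathcal S$ results from continuation along some loop of complex data.

**Lemma 1** *Let $\mathcal S$ be an obstruction at $V^0$. On a ball around $V^0$, the function $U_{12}(V)$ of any member agrees with any formula only on a null set.*

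**Proof:** Let $y_1,\dots,y_n$ be these functions. Equality of two of them is preserved by continuation, so (O2) and (O3) imply that they are distinct. The polynomial $P(z)=\prod_k(z-y_k)$ has real analytic coefficients by (O1).

Agreement on a set of positive measure would give $y_k\in K_N$ for some chain. Adjoin the coefficients of $P$ to every field in this chain. The steps keep their types, and every field is closed under differentiation. By (O3), the Galois group of $P$ over the first field is $S_n$. We show that it contains $A_n$ after each step.

For (F1), passing to the solvable splitting field replaces the group by a normal subgroup with solvable quotient. Since $n\ge5$, this subgroup contains $A_n$.

For (F2), the extension is Galois, so the new group is normal in the old one. The new field consists of real functions, so the new group contains complex conjugation. It is therefore nontrivial by (O1), and contains $A_n$.

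For (F3), the group is unchanged if $y$ is transcendental. Otherwise, let $z^m+e_1z^{m-1}+\dots+e_m$ be the minimal polynomial of $y$. All conjugates of $y$ satisfy the same differential equations. Thus $y+e_1/m$ or $y^m/e_m$ is constant, and the step is of type (F1).

The group over $K_N$ is therefore transitive, so $P$ has no root in $K_N$. ∎

To construct obstructions, assume $w_{11},w_{12},w_{22}>0$. Let $V_{11}=v_1$, $V_{22}=v_2$, and $V_{12}=\eta$, with all other observed entries zero. We call the data *diagonal* if $\eta=0$.

For diagonal data, a solution is *single* if its nonzero means are exactly $a_1,b_1$, and *double* if they are exactly $a_1,b_1,a_2,b_2$. Single solutions do not depend on $v_2$. Double solutions come in *pairs* related by $(a_2,b_2)\to(-a_2,-b_2)$. The two members of a pair have opposite nonzero values of $U_{12}$, so any set containing a pair satisfies (O2).

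**Lemma 2** *Fix $v_1$. Let $\ell$ be a single solution with $q_2\neq0$, whose Hessian in the variables other than $(a_2,b_2)$ is invertible. Suppose that a curve of double solutions, on which $v_2$ is not constant, tends to $\ell$ as $v_2\to v_2^*\ne0$. Then, for $v_2\neq v_2^*$ close to $v_2^*$, the solution $\ell$ and the members of a nearby pair are nonsingular. Every permutation of these three results from a small loop near $(v_2^*,0)$ in the $(v_2,\eta)$-plane.*

**Proof:** By the sign symmetry, the Hessian at $\ell$ has no cross terms between $(a_2,b_2)$ and the other variables. Since $\partial^2F/\partial b_2^2=2q_2\ne0$, we can eliminate all unknowns except $\xi=a_2$. One equation $G(\xi,v_2,\eta)=0$ remains, where $G$ is the derivative of the reduced free energy. It is odd in $\xi$ when $\eta=0$. At $\xi=\eta=0$,

$$\partial_\xi G=2\big(p_2-\omega w_{22}^2v_2^2/q_2\big),\qquad \partial_\eta G=-2cw_{12}b_1\ne0.$$

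The first expression vanishes at $v_2^*$, because other solutions approach $\ell$ there, and this zero is simple. Hence, at $\eta=0$, the equation $G/\xi=0$ determines $v_2$ as a function of $\xi$. By assumption this function is not constant, so $G(\xi,v_2^*,0)$ has a finite odd order $m\ge3$.

Substitute $\xi=\tau z$, $v_2=v_2^*+\tau^{m-1}$, and $\eta=\tau^me$. Locally uniformly as $\tau\to0$,

$$\tau^{-m}G\to k_1z^m+k_2z+k_3e,\qquad k_1k_2k_3\ne0.$$

The polynomial $k_1z^m+k_2z$ has simple roots, and its $m-1$ critical points are simple with distinct critical values. The monodromy group in $e$ is thus transitive and generated by transpositions, so it is $S_m$. Finitely many loops realize this group, and they act in the same way for small $\tau$. ∎

We use Lemma 2 as follows. Call a single solution and a pair in $\mathcal S$ *linked* if $\mathcal S$ can be continued along a path of diagonal data toward a point at which these three meet as in Lemma 2, while all other members remain nonsingular. Following the path, making a small loop, and returning permutes the three arbitrarily and fixes the rest. Therefore **(O3) holds whenever the linked triples connect $\mathcal S$.**

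The next lemma relates single solutions to the global minimum for arbitrary $H$.

**Lemma 3** *Consider real diagonal data, with $c_1w_{22}|v_2|<1$ for VB and $v_2=0$ for EVB. Suppose that zero is not a global solution. Then every global minimizer has exactly one component with nonzero means, and this component is a single solution. If these single solutions are nonsingular, every global solution for nearby data is the continuation of one of them.*

**Proof:** Take a global minimizer, and replace all means other than $a_{1h},b_{1h}$ by zero. The squared error grows by at most

$$2w_{22}|v_2U_{22}|\le w_{22}|v_2|\sum_hc_h(a_{2h}^2+b_{2h}^2).$$

The terms $\alpha\beta-a^2b^2$ do not grow, and the last two sums in (1) decrease by the sum of the removed squares. So the removed means were already zero.

Now fix the variances and the $c_h$. Up to a constant,

$$F=w_{11}\Big(v_1-\sum_hu_h\Big)^2+\sum_h(P_ha_{1h}^2+Q_hb_{1h}^2),\qquad u_h=c_ha_{1h}b_{1h},$$

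where $P_h=1+c_h^2\sum_iw_{i1}t_{ih}$ and $Q_h=1+c_h^2\sum_jw_{1j}s_{jh}$. For given $u_h$, the least penalty is $2\kappa_h|u_h|$, with $\kappa_h=\sqrt{P_hQ_h}/c_h\in(0,\infty]$. Hence the residual $r=w_{11}(v_1-U_{11})$ satisfies $|r|\le\kappa_h$, and $r=\kappa_h\operatorname{sign}u_h$ if $u_h\ne0$.

Choose $h$ with $u_h\ne0$, and suppose that $\kappa_k=|r|$ for some $k\ne h$. Moving half of $u_h$ to $u_k$ gives another global minimizer with the same variances and a smaller $b_{1h}^2$. This is impossible, since both minimizers must satisfy $1/s_{1h}=1+c_h^2\sum_iw_{i1}\beta_{ih}$. Thus $\kappa_k>|r|$ for all $k\neq h$, and these components have zero means.

For any data, stationarity of component $k$ gives

$$\boldsymbol a_k=c_kS_k\Xi_k^\top\boldsymbol b_k,\qquad \boldsymbol b_k=c_kT_k\Xi_k\boldsymbol a_k,\qquad \Xi_k=W\circ\Big(V-\sum_{h'\ne k}c_{h'}\boldsymbol b_{h'}\boldsymbol a_{h'}^\top\Big).$$

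Here $S_k,T_k$ are the diagonal covariance matrices and $\circ$ is the entrywise product. The means therefore vanish whenever $c_k\|T_k^{1/2}\Xi_kS_k^{1/2}\|<1$, in the operator norm. At our minimizer and for $k\ne h$, this quantity is at most $\max(|r|/\kappa_k,\ c_kw_{22}|v_2|)<1$.

By coercivity, minimizers for nearby data are close to minimizers for the given data. They too have only one nonzero component, which solves (2), and also (3) for EVB. The implicit function theorem gives the last claim. ∎

## 4 Weights that Admit an Analytic Solution of VBMF

In this section, we prove the converse of the VB theorem of [13].

**Theorem 4** *Let $L,M\ge2$ and $H\geq1$, and let $W$ be connected and not constant. There is $c_*=c_*(W,H)>0$ such that VBMF has no analytic solution whenever $c_1\le c_*$.*

**Proof:** We construct an obstruction in the limit of small prior variances, and then perturb it.

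*Step 1: a $2\times2$ submatrix.* If some $w_{ij}=0$, the first four vertices of a shortest path from row $i$ to column $j$ give a $2\times2$ submatrix with exactly one zero. Otherwise, some $2\times2$ submatrix is positive and not constant. We claim that its rows and columns can be labeled so that $w_{11},w_{12},w_{22}>0$ and one of the following holds:

- **(I)** $w_{12}=w_{21}=w$, $\ w_{11}w_{22}\ne w^2$, and $w_{11}\le w_{22}$;
- **(II)** $w_{12}\ne w_{21}$ and $w_{11}(w_{12}+w_{21})\ne2w_{12}w_{21}$.

A zero placed at $(2,1)$ gives (II). For a positive submatrix, the last condition in (II) says that $w_{11}$ is not the harmonic mean of $w_{12}$ and $w_{21}$. If neither diagonal has equal entries, one of the two choices of $w_{11}$ gives (II). If one diagonal has equal entries $w$, we get (I) unless $w$ is the geometric mean of the other two entries. In that case those entries differ, so $w$ is not their harmonic mean, and taking $w_{11}=w$ gives (II).

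*Step 2: the limit system.* In (2), multiply the means by $c$ and the variances by $c^2$, and put $X=c\,W\circ V$. We obtain

$$p_ja_j=\sum_iX_{ij}b_i,\qquad q_ib_i=\sum_jX_{ij}a_j,\qquad p_js_j=q_it_i=\varepsilon,\tag{4}$$

with $p_j=1+\sum_iw_{ij}\beta_i$, $q_i=1+\sum_jw_{ij}\alpha_j$, and $\varepsilon=c^2$. For $\varepsilon=0$ and zero variances, these are the stationary conditions of

$$f=-2\boldsymbol b^\top X\boldsymbol a+\sum_{i,j}w_{ij}a_j^2b_i^2+\sum_ja_j^2+\sum_ib_i^2.$$

We restrict $f$ to the submatrix and write $X_k=X_{kk}$. Lemma 2 holds for $f$ with the same proof. It also holds after exchanging both $1\leftrightarrow2$ and $\boldsymbol a\leftrightarrow\boldsymbol b$.

Let $g(\rho)=(1+w_{12}\rho)(1+w_{21}\rho)$. We use three single solutions, the last one supported on index 2:

| Solution | Definition | Singular curve |
|---|---|---|
| $\ell_1^\pm$ | $a_1=\pm b_1,\ \alpha_1=(\pm X_1-1)/w_{11}$ | $C_1^\pm:\ X_2^2=g(\alpha_1)$ |
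| $\ell_2^+$ | $a_2=b_2,\ \alpha_2=(X_2-1)/w_{22}$ | $C_2^+:\ X_1^2=g(\alpha_2)$ |

For each of them, the Hessian in its two nonzero means has determinant $16w_{kk}\alpha_k$. The other $2\times2$ block is singular exactly on the listed curve.

*Step 3: case (I).* Put $\delta=w_{11}w_{22}-w^2\neq0$. There are two pairs $d^\pm$ of double solutions, given by $a_1=b_1$, $a_2=\pm b_2$, and

$$1+w_{11}\alpha_1+w\alpha_2=X_1,\qquad 1+w\alpha_1+w_{22}\alpha_2=\pm X_2.$$

To compute their Hessians, use $\alpha_k$ and the rescalings $(a_k,b_k)\to(e^{\tau_k}a_k,e^{-\tau_k}b_k)$ as coordinates. Then

$$f=-2X_1\alpha_1\mp2X_2\alpha_2+\sum_k\big(w_{kk}\alpha_k^2+2\alpha_k\cosh2\tau_k\big)+2w\alpha_1\alpha_2\cosh2(\tau_1-\tau_2).$$

At $\tau=0$, the Hessian determinant is a nonzero multiple of $\alpha_1\alpha_2(1+w\alpha_1+w\alpha_2)$.

The pair $d^\pm$ meets $\ell_1^+$ on the line $X_1=1+w_{11}u$, $\pm X_2=y$, where $y=1+wu$. On this line, the other pair has

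$$\alpha_1=u+\frac{2wy}\delta,\qquad\alpha_2=-\frac{2w_{11}y}\delta,\qquad1+w\alpha_1+w\alpha_2=\frac{y}{\delta}\big[(w-w_{11})^2+w_{11}(w_{22}-w_{11})\big].$$

Under (I), none of these vanishes identically in $u$. Since $\delta\ne0$, $X_2$ varies along $d^\pm$ when $X_1$ is fixed. Both pairs are therefore linked to $\ell_1^+$.

For large real $X_1$ and $-1<X_2<1$, both pairs have $(b_1a_2)^2=\alpha_1\alpha_2<0$. So $\ell_1^+$ and the two pairs form an obstruction at generic data of this kind.

*Step 4: case (II).* Here $g$ is not a square, so the surface $\Sigma=\{z_1^2=g(\rho_1),\ z_2^2=g(\rho_2)\}$ is irreducible. Let $D=1-w_{12}w_{21}\rho_1\rho_2$, and set

$$\alpha_1=\frac{\rho_1(1+w_{12}\rho_2)}D,\quad\beta_1=\frac{\rho_1(1+w_{21}\rho_2)}D,\quad a_1b_1=\frac{\rho_1z_2}D,\quad X_1=\frac{(1+w_{11}\rho_1)z_2}D.$$

Define $\alpha_2,\beta_2,a_2b_2,X_2$ by exchanging the indices 1 and 2. Substitution gives

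$$p_1=(1+w_{11}\rho_1)(1+w_{21}\rho_2)/D,\qquad q_1=(1+w_{11}\rho_1)(1+w_{12}\rho_2)/D.$$

Hence $p_1\alpha_1=q_1\beta_1=X_1a_1b_1$, and likewise for index 2. A generic point of $\Sigma$ thus defines a pair of double solutions. The pair meets $\ell_1^\pm$ along $(\rho_2,z_2)=(0,\pm1)$, and $\ell_2^+$ along $(\rho_1,z_1)=(0,1)$. These curves lie over $C_1^\pm$ and $C_2^+$.

The last condition in (II) is equivalent to $g(-2/w_{11})\ne1$. Of the points $(1,1)$ and $(-1,1)$, the conic $C_1^+$ therefore contains only the first, $C_1^-$ only the second, and $C_2^+$ both. So these three irreducible conics are distinct.

Next, $X_1=1$ holds on the curve

$$\rho_1=\frac{1-z_2}{w_{11}z_2+w_{12}w_{21}\rho_2}.\tag{5}$$

There, $X_2^2$ is a rational function on the irreducible conic $z_2^2=g(\rho_2)$. It equals $1$ at $(0,1)$ and $g(-2/w_{11})$ at $(0,-1)$, so it is not constant. Since $X_1$ is not constant on $\Sigma$, the map $(X_1,X_2)$ has a dense image.

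It follows that Lemma 2 applies at a generic point of each meeting curve, where the other two single solutions are nonsingular. By irreducibility of $\Sigma$, the pair at a generic point is nonsingular and linked to each of $\ell_1^+,\ell_1^-,\ell_2^+$.

Finally, consider real points of $\Sigma$ near $\rho_1=\rho_2=0$, $z_1=z_2=1$. The curve (5) supplies such points with $X_1=1\ne X_2$. A small change of $\rho_1$ makes $(X_1-1)(X_2-1)<0$. All four derivatives $\partial X_k/\partial\rho_l$ are positive here, so $\rho_1\rho_2<0$ and $(b_1a_2)^2=\beta_1\alpha_2<0$. The three single solutions and the pair form an obstruction at generic points of this kind.

*Step 5: return to VB.* In both cases we have an obstruction for $f$ at real diagonal data $X^0$. One diagonal entry exceeds 1, the other has absolute value below 1, and the corresponding $\ell_k^+$ is a member. We take $k=1$; the argument for $k=2$ is the same.

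Extend the members by zero to the full matrix. Each of our families has $\boldsymbol a=\boldsymbol b=0$ in its closure, so no $p_j$ or $q_i$ vanishes identically on it. By choosing $X^0$ generically and perturbing the loops, we may assume that all $p_j,q_i$ are nonzero along the loops. The Jacobian of (4) at $\varepsilon=0$ is then block triangular and invertible along them. There are finitely many loops, each compact, so the obstruction persists for all real $(X,\varepsilon)$ near $(X^0,0)$.

Take the data with $c_1W\circ V=X^0$, and put $\widetilde F=c_1^2(F-\sum w_{ij}V_{ij}^2)$. Give component 1 the means corresponding to $\ell_1^+$, give the other components zero means, and set all variances in (1) to 1. This shows

$$\min\widetilde F\le-(X_1^0-1)^2/w_{11}+O(c_1^2).$$

Since $U=0$ implies $\widetilde F\ge0$, Lemma 3 applies for small $c_1$. Let $h$ be the nonzero component of a minimizer. Put $\gamma=c_h/c_1\le1$, $a=c_ha_{1h}$, $b=c_hb_{1h}$, and $u=ab/\gamma$. Dropping nonnegative terms gives

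$$\widetilde F\ge w_{11}u^2-2X_1^0u+(a^2+b^2)/\gamma^2\ \ge\ w_{11}u^2-2X_1^0u+2|u|/\gamma.$$

As $c_1\to0$, these bounds force $\gamma\to1$ and $a^2,b^2,ab\to(X_1^0-1)/w_{11}$. The rescaled variances are at most $c_h^2$. The nonzero component is therefore the continuation of $\ell_1^+$ to $(X,\varepsilon)=(\gamma X^0,c_h^2)$, and it belongs to an obstruction. Lemmas 1 and 3 complete the proof. ∎

Combining Theorem 4 with the formula of [13] for constant $W$ gives a classification.

**Corollary 5** *Let $L,M\geq2$ and $1\leq H\le\min(L,M)$, and let $W$ be connected. A terminating program with comparisons and the operations of Section 2.3 can compute a global VB solution for all data and all hyperparameters if and only if $W$ is constant.*

## 5 Arbitrary Hyperparameters and Empirical VBMF

In this section, we remove the restriction on the hyperparameters for two basic departures from [13]. No limit is taken, and the posterior variances are kept exactly.

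**Theorem 6** *Let $L,M\ge2$ and $H\ge1$. Suppose that either*

*(a) exactly one entry is missing and all other weights are equal, or*

*(b) $w_{ij}=\lambda_i>0$, where the $\lambda_i$ are not all equal.*

*Then VBMF has no analytic solution for any hyperparameters, and EVBMF has no analytic solution.*

**Proof:** Consider diagonal data with a large real $v_1$, which will avoid finitely many values. For a single or double solution, put $Z_k=p_ka_k^2=q_kb_k^2$ for $k=1,2$, and $Z_k=0$ for $k>2$. Then (2) gives

$$p_j\alpha_j=1+Z_j,\qquad q_i\beta_i=1+Z_i,\qquad p_kq_k=\omega w_{kk}^2v_k^2\ \text{ if }Z_k\ne0.\tag{6}$$

Conversely, (6) determines the means up to signs, through $a_k^2=Z_k/p_k$ and, when $Z_k\neq0$, $b_k=p_ka_k/(cw_{kk}v_k)$.

In each case we will express $\omega,p_j,q_i,Z_1,Z_2$ as rational functions of one unknown $\theta$. With $\chi=p_2q_2/(\omega w_{22}^2)$, the remaining equation is

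$$Z_2(\theta)=0\ \text{ for a single solution},\qquad\chi(\theta)=v_2^2\ \text{ for a pair}.\tag{7}$$

Call a root *regular* if it is simple and $\omega,p_j,q_i,Z_1$ are finite and nonzero there. For a pair we also require $Z_2\ne0$. At a regular root, the elimination only divides by, and takes square roots of, nonzero quantities. It is therefore valid for the linearized equations too. The means with indices above 2 contribute the separate Hessian entries $2p_j,2q_i$.

Consequently, a regular pair is nonsingular. A regular single solution at $\theta_k$ is nonsingular unless $v_2^2=\chi(\theta_k)$. If $\chi$ is not constant, the double solutions with $\theta\to\theta_k$ meet it there as in Lemma 2.

*Case (a).* By rescaling and relabeling, let $w_{21}=0$ and let all other weights be 1. Then $p_j=p_2$ for $j\ne1$, and $q_i=q_1$ for $i\ne2$. Summing (6) over these classes gives

$$\begin{aligned}(q_1-q_2)p_1&=\omega(1+Z_1),&\qquad(p_1-1)q_1&=\omega(L-1+Z_1),\\(p_2-p_1)q_2&=\omega(1+Z_2),&(q_2-1)p_2&=\omega(M-1+Z_2).\end{aligned}$$

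Given (6), these four equations are equivalent to the definitions of $p_j$ and $q_i$. Define $\theta$ by $p_1q_2=\omega(\theta-1)$. The equations become

$$p_kq_k=\omega(\theta+Z_k),\qquad q_1=\omega(\theta-L+1),\qquad p_2=\omega(\theta-M+1).$$

Comparing the two resulting expressions for $p_1q_1p_2q_2$, we find

$$(\theta+Z_1)(\theta+Z_2)=\varphi(\theta):=\omega(\theta-1)(\theta-L+1)(\theta-M+1).\tag{8}$$

For VB, $\omega$ is a constant. For EVB, (3) reads $q_1=1+\omega M$, so $\omega=1/(\theta-L-M+1)$. In both cases, $\varphi$ and $\varphi/\theta$ are rational functions of degree three with a pole at infinity, and

$$Z_1=v_1^2-\theta,\qquad\chi=\varphi/v_1^2,\qquad Z_2=\chi-\theta.$$

The single solutions are the roots $\theta_1,\theta_2,\theta_3$ of $\varphi(\theta)/\theta=v_1^2$. For all but finitely many $v_1$:

- these roots are distinct;
- $\varphi(\theta_k)$ is neither zero nor a critical value of $\varphi$;
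- $\varphi(v_1^2)\ne\varphi(\theta_k)$, because $\varphi(\varphi(\theta)/\theta)$ and $\varphi(\theta)$ have different degrees.

The three single solutions are then regular. At $v_2^2=\chi(\theta_k)=\theta_k$, one of the three pairs meets the $k$-th single solution. The other two pairs are regular there, and the other two single solutions are nonsingular.

Since $\chi$ has odd degree, it is not a square, and the curve $v_2^2=\chi(\theta)$ is irreducible. Loops in $v_2$ thus permute the three pairs transitively, while fixing the single solutions. Every pair is linked to every single solution, so the nine solutions satisfy (O3).

For real $v_2$, conjugation preserves these nine solutions. On a pair,

$$U_{11}=\frac{v_1^2-\theta}{v_1},\qquad U_{12}^2=\frac{\omega Z_1Z_2}{q_1p_2}=\frac{(v_1^2-\theta)(v_2^2-\theta)(\theta-1)}{v_1^2v_2^2}.\tag{9}$$

As $v_2\to0$, the three values of $\theta$ tend to $1$, $L-1$, and $M-1$. If $L=M=2$, then $\varphi$ has a triple zero, and two of the values are non-real. Otherwise, a value near $\max(L,M)-1\geq2$ is either non-real or gives $U_{12}^2<0$. So (O1) holds for small real $v_2\ne0$.

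*Case (b).* Label the rows so that $\lambda_1>\lambda_2$. Put $x=\lambda_1^2v_1^2$ and $\theta=\omega\sum_j\alpha_j$. For EVB, (3) gives $\omega=\theta/M$. We have $q_i=1+\lambda_i\theta$, and all $p_j$ equal $\omega x/q_1$. By (6), the definitions of $\theta$ and $p_j$ are equivalent to

$$Z_1+Z_2=\frac{\theta x}{q_1}-M,\qquad\frac x{q_1}=\frac1\omega+\sum_i\frac{\lambda_i(1+Z_i)}{q_i}.$$

Eliminating $Z_1$ gives

$$Z_2=\frac{q_2\,(\psi(\theta)-x)}{(\lambda_1-\lambda_2)q_1},\qquad\psi=q_1^2\Big(\frac1\omega-\frac{M\lambda_1}{q_1}+\sum_i\frac{\lambda_i}{q_i}\Big),\qquad\chi=\frac{xq_2}{\lambda_2^2q_1}.$$

The function $\psi$ has a pole at $-1/\lambda_2$. It also has a double pole at infinity for VB, and poles at zero and infinity for EVB. Its degree is therefore at least three.

At a root of $\psi=x$, we have $Z_1=\theta\psi/q_1-M$. This function of $\theta$ is not identically zero, since it has a pole at $-1/\lambda_2$. Thus, for all but finitely many $v_1$, there are at least three single solutions, all regular.

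Since $\chi$ has degree one, there is exactly one pair, and it meets the single solutions at distinct values of $v_2^2$. It is linked to all of them, which gives (O3) on at least five solutions. As $v_2\to0$, the pair satisfies

$$\theta\to-\frac1{\lambda_2},\qquad Z_2\to-m,\qquad Z_1\to\frac x{\lambda_1-\lambda_2}-M+m,$$

where $m\geq1$ counts the rows with $\lambda_i=\lambda_2$. For large $v_1$ and small real $v_2\ne0$, we obtain $U_{12}^2=Z_1Z_2/x<0$. This gives (O1).

*Global optimality.* Choose $v_1$ so that the above holds for each $c=c_h$, or for EVB. At $v_2=0$, we have $F\ge w_{11}v_1^2$ if $U=0$, whereas fitting $v_1$ exactly with one component and unit variances gives $F=O(v_1)$. Lemma 3 therefore applies for large $v_1$.

All single solutions are nonsingular at $v_2=0$, since $\chi(\theta_k)\ne0$. So, on a neighborhood of these data, every global solution continues one of finitely many single solutions. This neighborhood contains diagonal data with small $v_2\ne0$, at which each of them belongs to an obstruction. Lemma 1 completes the proof. ∎

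Non-spherical priors reduce to weights. Consider a fully observed matrix with noise covariance $\operatorname{Cov}(\mathcal E_{ij},\mathcal E_{i'j'})=(\Sigma_B)_{ii'}(\Sigma_A)_{jj'}$. Let the columns of the factors have prior covariances $c_{a_h}^2C_A$ and $c_{b_h}^2C_B$. All four matrices are given and positive definite.

**Corollary 7** *Let $L,M\geq 2$. If exactly one of the relations $C_A\propto\Sigma_A$ and $C_B\propto\Sigma_B$ fails, there is no analytic solution for VB with any hyperparameters, or for EVB. If both fail, there is none for VB with sufficiently small $c_1$.*

**Proof:** Invertible linear maps on the rows and columns turn $C_A,C_B$ into identity matrices and make $\Sigma_A,\Sigma_B$ diagonal. They preserve column-wise independence and the class of formulas. The resulting weights are $w_{ij}=\lambda_i\mu_j$. Here $\lambda$ is constant exactly when $C_B\propto\Sigma_B$, and $\mu$ is constant exactly when $C_A\propto\Sigma_A$. Apply Theorem 6(b), possibly to the transpose, or Theorem 4. ∎

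If both relations hold, the same transformation leads back to the setting of [13].

## 6 An Example

In this section, we illustrate Theorem 6 in the smallest case. Take $H=1$, $c=1$, unit noise variance, and

$$V=\begin{pmatrix}4&0\\ \text{missing}&1/4\end{pmatrix}.$$

Here $\varphi=(\theta-1)^3$. The single solutions satisfy $(\theta-1)^3=16\theta$, so $\theta\approx5.43,\ -0.08,\ -2.35$. The stationary point with zero means and positive variances has $p_1q_1\approx3.15<v_1^2$, so it is a saddle. Only the first single solution has positive variances. By Lemma 3 it is the global minimizer, with $\widehat U_{11}\approx2.64$.

The pairs satisfy $(\theta-1)^3=1$. Two have non-real $\theta$, and the third has $U_{12}^2=-217/8$ by (9). The nine solutions form an obstruction. Thus a cubic equation gives the answer at this particular $V$, but no formula gives it on any neighborhood of $V$.

## 7 Discussion and Conclusion

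We have shown that a single missing entry, or a single row with a different noise level, removes the analytic solution of both VBMF and EVBMF. Among connected weight matrices, only constant ones admit an analytic VB solution for all hyperparameters.

Equation (6) explains why the constant case is special. There, $p_j$ and $q_i$ do not depend on their indices, so double solutions exist only when $v_1^2=v_2^2$. One component cannot mix two different singular values. Unequal weights allow such mixtures, and the mixtures tie the global minimizer to non-real stationary points. Real symmetric eigenvalue problems cannot separate it from them. The prior matters as well: without it, low-rank approximation with weights $\lambda_i\mu_j$ reduces to one SVD by rescaling (see, e.g., [17]).

Our results concern exact computation on an open set of data. They do not restrict iterative approximation, such as coordinate ascent [2, 8]. Nor do they apply to solvers for *non-symmetric* eigenvalue problems, which can find the roots of any polynomial. For general weights, we have proved nonexistence only for VB with small prior variances. Extending Theorem 6 to all non-constant connected weights remains open, as does the case of a posterior that is only matrix-wise independent when $H\ge2$.
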